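\documentclass[reqno]{amsart}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\St}{\mathrm{St}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
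\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title[The projected normal on rotations, subspaces and frames]{On the intrinsic mean and variance of the projected normal on rotation groups, Grassmannians and the Stiefel manifolds $\St_{n,2}$ and $\St_{n,n-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a rotation group, a real or complex Grassmannian, or a Stiefel manifold $\St_{n,k}$ with $k\in\{1,2,n-1\}$, $k<n$, and the canonical metric. We project onto $M$ an isotropic normal matrix whose mean is a positive multiple of a point of $M$. At every noise level this point is the unique intrinsic mean of the projection, and the intrinsic variance increases strictly with the noise. This proves a conjecture of Figueras, Persson and Viitasaari for these values of $k$, and gives asymptotically normal estimators of the location and the noise level. The method also shows that, for normal data and in finite samples, three classical estimators have their target as unique intrinsic mean: the Procrustes rotation for any design of full rank, the first principal component whenever the top eigenvalue is simple, and the principal subspace of dimension $k\le n/2$ in the model with $k$ arbitrary spikes.
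\end{abstract}

\maketitle

{\bf AMS Classification Numbers: 62H11 (Primary), 62R30, 62F10, 62H25 (secondary)}

\tableofcontents

\section{Introduction}
Much of directional statistics concerns matrices subject to orthogonality constraints. The attitude of a rigid body is a rotation, the configuration of an antenna array is an orthonormal frame, and the outcome of a principal component analysis is a subspace; see the monograph \cite{Chikuse}. Such an observation is often obtained by taking a noisy matrix $X$ and replacing it by the nearest point $\pr(X)$ of the relevant manifold $M$. It is then summarised by its intrinsic (Fr\'echet) mean and variance. One would like to know what these summaries say about $X$.

Figueras, Persson and Viitasaari \cite{FPV1} answered this question for $X\sim N(\mu,\sigma^2I_3)$ and $M=\mathbb{S}^2$. The intrinsic mean of $\pr(X)$ is $\pr(\mu)$, and the intrinsic variance is a strictly increasing function of $\sigma^2/|\mu|^2$. Their proof of the second fact expands the explicit density in a power series. In \cite{FPV2} they built a Kalman filter on the Stiefel manifolds $\St_{n,k}$ which rests on the same two facts. They stated them, for $\mu\in\St_{n,k}$, as \cite[Conjecture 2.4]{FPV2}, tested the conjecture numerically on $\St_{6,2}$, $\St_{8,2}$ and $\St_{8,3}$, and ran the filter on $\St_{4,2}$.

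Symmetry shows at once that $\pr(\mu)$ is a critical point of the Fr\'echet function. The difficulty is to show that it is the global minimum. The general uniqueness theorems \cite{Karcher,Afsari} require support in a small ball, while a projected normal charges all of $M$ and can be arbitrarily close to uniform. For full support, uniqueness is known on two-point homogeneous and symmetric spaces when the density is a decreasing function of the distance to a point \cite{Le,MH,ABM}, and on simply connected compact symmetric spaces for Gibbs densities at low temperature \cite{Said}. On the manifolds considered here, the projected normal density is in general not a function of the distance. For a subfamily of Langevin distributions on $\St_{n,k}$, McCormack and Hoff \cite{MH} locate the mean by a symmetry argument that presupposes uniqueness. The central limit theorems in \cite{HLW,BBD} assume uniqueness as well as a nondegenerate Hessian, and the latter can fail even for a positive analytic density \cite{BBD}.

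In this article we prove both facts, in every dimension and at every noise level, for $SO(n)$, for all real and complex Grassmannians, and for $\St_{n,k}$ with $k\in\{1,2,n-1\}$. They hold with the squared distance replaced by any smooth increasing function of the distance, and the Hessian is always nondegenerate. The projection turns out to be an exactly minimax estimator for each of these losses. We also go beyond the isotropic model with mean on $M$. We prove that the Procrustes estimator, the first principal component and, for $k\le n/2$, the principal subspace in the spiked model are exactly unbiased in the intrinsic sense. For principal subspaces, the closest earlier result that we know concerns the extrinsic mean \cite{FWWZ}.

No density is computed explicitly. The proof combines three observations.
\begin{enumerate}[i)]
\item The vector $\log_q y$ is a positive combination of chords $y-y'$, where $y'$ lies in the convex hull of the orbit of $y$ under the stabiliser of $q$. This forces the intrinsic mean of a density proportional to $e^{\ip{\nu,y}}$ to be its mode.
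\item The projected normal is a mixture of such densities, all with the same mode.
\item The intrinsic variance is therefore a Bayes risk, and adding noise increases a Bayes risk.
\end{enumerate}
Comparing points through convex hulls of orbits is the idea of group majorization \cite{Mudholkar,EP}. The last step is Blackwell's comparison of experiments \cite{Blackwell}, and the description of optimal equivariant estimators as posterior intrinsic means appears in \cite{MH}.

We do not settle the conjecture for $3\le k\le n-2$. In that range we prove it only for sufficiently large noise, and reduce the rest to a statement about matrix Langevin distributions.

The results are stated in Section \ref{sec:main}. Section \ref{sec:setting} fixes the notation, Section \ref{sec:observing} treats the projected normal, and Section \ref{sec:pca} treats Procrustes analysis and principal components. Section \ref{sec:proofs} contains the proofs.

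\section{Main results}\label{sec:main}

\subsection{Notation and General Setting}\label{sec:setting}
The ambient space $V$ is a space of matrices with inner product $\ip{x,y}=\operatorname{Re}\tr(x^*y)$ and norm $|\cdot|$, and $Z$ denotes a standard normal vector of $V$. The manifold $M\subset V$ is an orbit of a compact group $G$ of linear isometries of $V$, which also preserve the Riemannian metric $(\cdot,\cdot)$. There are three families.
\begin{enumerate}[i)]
\item The \emph{Stiefel manifold} $\St_{n,k}=\{y\in\R^{n\times k}:y^Ty=I_k\}$, $1\le k<n$. The group $G=O(n)\times O(k)$ acts by $y\mapsto UyW^T$. As in \cite{FPV2}, we use the canonical metric $(w,w)_y=\tr\big(w^T(I-\frac12yy^T)w\big)$.
\item The \emph{rotation group} $SO(n)\subset\R^{n\times n}$, $n\ge2$, with $(w,w)=\frac12|w|^2$. Here $G$ consists of the pairs $(U,W)$ with $\det U=\det W$, and we put $k=n$.
\item The \emph{Grassmannian} $\Gr_{n,k}$, $1\le k<n$, of orthogonal projectors of rank $k$ in the space of real symmetric or complex Hermitian $n\times n$ matrices. The group $G=O(n)$ or $U(n)$ acts by conjugation, and $(w,w)=\frac12|w|^2$. Then $\dist^2=\sum_j\theta_j^2$, where $\theta_1\ge\dots\ge\theta_m$, $m=\min(k,n-k)$, are the principal angles.
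\end{enumerate}
The geodesics of $\St_{n,k}$ starting from the frame $e$ of the first $k$ coordinate vectors are, by \cite{EAS},
\begin{equation}\label{eq:geodesic}
t\longmapsto \exp(t\Xi)\,e,\qquad \Xi=\begin{pmatrix}\Omega&-b^T\\ b&0\end{pmatrix},\quad \Omega^T=-\Omega .
\end{equation}

\emph{Unless stated otherwise, $M$ is $SO(n)$, $\Gr_{n,k}$, or $\St_{n,k}$ with $k\in\{1,2,n-1\}$.}

We write $dy$ for the invariant probability measure on $M$. All points of $M$ have the same norm, so the points nearest to $\nu\in V$ are the maximisers of $f_\nu(y)=\ip{\nu,y}$. We call $\nu$ \emph{regular} if the maximiser is unique, and then denote it by $\pr(\nu)$. Almost every $\nu$ is regular, since the support function of $M$ is differentiable almost everywhere. On $\St_{n,k}$ the projection is the polar factor, and on $\Gr_{n,k}$ it is the span of the top $k$ eigenvectors.

The \emph{intrinsic means} of a random point $Y\in M$ are the minimisers of $q\mapsto\E\dist^2(q,Y)$. If there is only one, say $o$, then $\Cov(Y)$ is the second moment tensor of $\log_oY$, and the \emph{scalar variance} is $\tr\Cov(Y)/\dim M=\E\dist^2(o,Y)/\dim M$.

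\begin{definition}
A \emph{monotone loss} is a function $\ell(q,y)=h(\dist(q,y))$, where $h\in C^1([0,\infty))$ and $h'>0$ on $(0,\infty)$. On a Grassmannian we also allow $\ell=h(\theta_1,\dots,\theta_m)$, where $h\in C^1([0,\pi/2]^m)$ has positive partial derivatives in the open cube. A random point $Y\in M$ is \emph{centred at} $o$ if
\[
\E\,\ell(o,Y)<\E\,\ell(q,Y)
\]
for every monotone loss $\ell$ and every $q\ne o$.
\end{definition}

If $Y$ is centred at $o$, then $o$ is its unique intrinsic mean and its unique intrinsic median. Approximating an indicator by functions $h$ also gives
\[
\PP(\dist(q,Y)\le r)\le \PP(\dist(o,Y)\le r)\qquad\text{for all }q\in M,\ r\ge0,
\]
which is an analogue of Anderson's inequality \cite{Anderson}. An estimator that is centred at its target is unbiased in Lehmann's sense \cite{Lehmann} for all monotone losses at once.

\subsection{Observing the Projected Normal in $M$}\label{sec:observing}
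Let $X=\mu+\sigma Z$, where $\sigma>0$ and $\mu$ is a positive multiple of a point $o\in M$. Since $\pr$ is invariant under positive scaling,
\[
\pr(X)=Y_\lambda:=\pr(o+\sqrt\lambda\,Z),\qquad \lambda=\frac{\sigma^2|o|^2}{|\mu|^2}.
\]
The parameters to be recovered are thus $o=\pr(\mu)$ and $\lambda$.

\begin{theorem}\label{thm:mean}
For every $\lambda>0$, the point $Y_\lambda$ is centred at $o$. For every monotone loss, the function $q\mapsto\E\,\ell(q,Y_\lambda)$ is smooth and has positive definite Hessian at $o$.
\end{theorem}

\begin{theorem}\label{thm:variance}
Let $\ell$ be a monotone loss and $r(\lambda)=\E\,\ell(o,Y_\lambda)$. Then $r$ is smooth, $r'(\lambda)>0$ for every $\lambda>0$, and
\begin{equation}\label{eq:minimax}
r(\lambda)=\min_{T}\sup_{y\in M}\E\,\ell\big(T(y+\sqrt\lambda\,Z),y\big),
\end{equation}
where $T$ ranges over all measurable maps $V\to M$. In particular, the scalar variance $\eta(\lambda)$ of $Y_\lambda$ is an increasing diffeomorphism from $(0,\infty)$ onto $(0,\eta_\infty)$, where $\eta_\infty=\int_M\dist^2(o,y)\,dy/\dim M$.
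\end{theorem}

The conjecture in \cite{FPV2} asserts that, on a Stiefel manifold, $Y_\lambda$ has intrinsic mean $o$ and $\eta$ is injective.

\begin{cor}
Conjecture 2.4 of \cite{FPV2} holds for all spheres and, for every $n\ge3$, for $\St_{n,2}$ and $\St_{n,n-1}$.
\end{cor}

The estimation procedure of \cite{FPV1} is now available on $M$.

\begin{theorem}\label{thm:estimate}
Let $y_1,\dots,y_L$ be independent copies of $Y_\lambda$, and let $\hat o$ be a measurable minimiser of $q\mapsto\sum_i\dist^2(q,y_i)$. Set
\[
\hat\lambda=\eta^{-1}\Big(\frac1{L\dim M}\sum_{i=1}^L\dist^2(\hat o,y_i)\Big),
\]
with an arbitrary value if the argument lies outside $(0,\eta_\infty)$. Then, as $L\to\infty$,
\[
\sqrt L\,\log_o\hat o\overset{d}{\to}N\big(0,4H^{-1}\Cov(Y_\lambda)H^{-1}\big),\qquad
\sqrt L\,(\hat\lambda-\lambda)\overset{d}{\to}N\Big(0,\frac{\Var\dist^2(o,Y_\lambda)}{(\eta'(\lambda)\dim M)^2}\Big),
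\]
where $H$ is the Hessian of $q\mapsto\E\dist^2(q,Y_\lambda)$ at $o$.
\end{theorem}

These theorems are derived from the following property of the densities proportional to $e^{\ip{\nu,y}}$, that is, of the matrix Langevin and Bingham distributions.

\begin{prop}\label{prop:langevin}
Let $\nu\in V$ be regular and let $\ell$ be a monotone loss. The function
\[
F_\nu(q)=\int_M\ell(q,y)\,e^{\ip{\nu,y}}\,dy
\]
is smooth. Its only local minimiser is $\pr(\nu)$, and its Hessian there is positive definite.
\end{prop}

\begin{remark}
The restriction on $k$ enters only through Proposition \ref{prop:langevin}. If its conclusion holds for $\ell=\dist^2$ on some other $\St_{n,k}$, then the proofs below give the conjecture for that manifold.
\end{remark}

For the remaining Stiefel manifolds we have a partial result, valid when the projected normal is close to uniform.

\begin{prop}\label{prop:large}
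For all $1\le k<n$ there is $\lambda_0=\lambda_0(n,k)$ such that, on $\St_{n,k}$ and for $\lambda>\lambda_0$, the point $o$ is the unique intrinsic mean of $Y_\lambda$ and $\eta'(\lambda)>0$.
\end{prop}

\subsection{Procrustes Analysis and Principal Components}\label{sec:pca}
In the most common uses of the projection, the noise is not isotropic or the mean is not a multiple of a point of $M$. The first example is the least squares fit of a rotation or a frame.

\begin{theorem}\label{thm:procrustes}
Let $M$ be $SO(n)$, or $\St_{n,k}$ with $k\in\{1,2,n-1\}$. Let $\Gamma\in\R^{k\times N}$ have rank $k$, and observe $B=o\Gamma+\sigma\mathcal E$, where $o\in M$, $\sigma>0$ and $\mathcal E$ has independent standard normal entries. Then the minimiser of $|B-y\Gamma|$ over $y\in M$ is centred at $o$.
\end{theorem}

The second example is the principal subspace. For a matrix with eigenvalues $\mu_1\ge\dots\ge\mu_n$ and $\mu_k>\mu_{k+1}$, consider the conditions
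\begin{enumerate}[(a)]
\item $k=1$ or $k=n-1$;
\item $k\le n/2$ and $\mu_{k+1}=\dots=\mu_n$;
\item $k\ge n/2$ and $\mu_1=\dots=\mu_k$.
\end{enumerate}
Condition (b) is the spiked model, with $k$ spikes of arbitrary sizes.

\begin{theorem}\label{thm:pca}
Let $\sigma>0$.
\begin{enumerate}[i)]
\item Let $M=\Gr_{n,k}$, and let $\mu\in V$ be regular and satisfy one of (a)--(c). Then $\pr(\mu+\sigma Z)$ is centred at $\pr(\mu)$.
\item Let $M$ be the real Grassmannian, and let $\Sigma$ be positive definite, regular, and satisfy one of (a)--(c). If $x_1,\dots,x_N$ are independent $N(0,\Sigma)$ vectors and $N\ge k$, then $\pr(\sum_ix_ix_i^T)$ is centred at $\pr(\Sigma)$.
\item On $SO(3)$, the point $\pr(\mu+\sigma Z)$ is centred at $\pr(\mu)$ for every regular $\mu\in\R^{3\times3}$.
\end{enumerate}
\end{theorem}

No lower bound on the spectral gap is needed, and $N$ may be much smaller than $n$. Some condition on the spectrum is necessary, however.

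\begin{prop}\label{prop:counter}
On the real Grassmannian $\Gr_{4,2}$, let $\mu=\diag(3,1,-1,-3)$. For all sufficiently small $\sigma>0$, the point $\pr(\mu+\sigma Z)$ is not centred at $\pr(\mu)$.
\end{prop}

The loss in this example is essentially a function of the smallest principal angle. We do not know whether the intrinsic mean itself commutes with the projection for every spectrum.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:langevin}}
Completing a frame by a last column is an isometry from $\St_{n,n-1}$ onto $SO(n)$. It turns $f_\nu$ into $f_{(\nu\ 0)}$, where a zero column has been appended to $\nu$. It therefore suffices to treat $SO(n)$, $\Gr_{n,k}$ and $\St_{n,k}$ with $k\le2$. Lemma \ref{lem:chord} is the geometric step. Lemma \ref{lem:gradient} converts it into a comparison between the gradients of $F_\nu$ and $f_\nu$, and Lemma \ref{lem:linear} describes the critical points of $f_\nu$.

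Fix $q\in M$, let $K\subset G$ be its stabiliser, and put $v(y)=-\grad_q\ell(q,y)$. This is defined for almost every $y$, and we regard it as a vector of $T_qM\subset V$.

\begin{lemma}\label{lem:chord}
Let $M$ be $SO(n)$, $\Gr_{n,k}$, or $\St_{n,k}$ with $k\le2$. For almost every $y$ there are finitely many points $y_j\in\conv(Ky)$ with $y-y_j\in T_qM$, such that both $\log_qy$ and $v(y)$ are linear combinations of the vectors $y-y_j$ with strictly positive coefficients. The points and the coefficients depend measurably on $y$.
\end{lemma}

\begin{proof}
If $\ell=h(\dist)$, then $v(y)$ is a positive multiple of $\log_qy$ for $y\neq q$ outside the cut locus, so only $\log_qy$ has to be considered. Measurability will be clear from the formulas.

\emph{Spheres.} If $y=q\cos\theta+z\sin\theta$ with a unit vector $z\perp q$ and $0<\theta<\pi$, take $y_1=q\cos\theta-z\sin\theta$. Then $\log_qy=\theta z$ and $y-y_1=2z\sin\theta$.

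\emph{Rotations.} Let $q=I$. Almost every $y$ has $\log_qy=\sum_j\theta_jE_j$, where $0<\theta_j<\pi$ and the $E_j$ generate rotations of mutually orthogonal planes. Conjugation by the reflection along a vector of the $j$th plane belongs to $K$. It replaces $\theta_j$ by $-\theta_j$ and changes nothing else. The resulting point $y_j$ satisfies $y-y_j=2\sin\theta_j\,E_j$.

\emph{Grassmannians.} For almost every $y$ the $m$ principal angles are distinct and lie in $(0,\pi/2)$. There are orthonormal vectors $a_j$ in the range of $q$ and $b_j$ in its kernel such that
\[
y=q_0+\sum_jz_jz_j^*,\qquad z_j=a_j\cos\theta_j+b_j\sin\theta_j,
\]
where $q_0$ projects onto the intersection of the two subspaces. With $E_j=a_jb_j^*+b_ja_j^*$ we have $\log_qy=\sum_j\theta_jE_j$. The number $\cos^2\theta_j$ is a simple eigenvalue of $yqy$ with eigenvector $z_j$. Its derivative with respect to $q$ in the direction $w\in T_qM$ is therefore $z_j^*wz_j=\sin(2\theta_j)\,(w,E_j)$. Thus $\grad_q\theta_j=-E_j$, and $v(y)=\sum_j\partial_jh\,E_j$ if $\ell$ is a function of the angles. The reflection along $b_j$ belongs to $K$ and maps $y$ to a point $y_j$ with $y-y_j=\sin(2\theta_j)E_j$.

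\emph{Two-frames.} Here we use a point of the convex hull that in general does not lie on $M$. Let $q=e$, and write a frame in blocks as $\binom AB$ with $A$ of size $2\times2$. The group $K$ acts by
\[
\binom AB\longmapsto\binom{WAW^T}{UBW^T},\qquad W\in O(2),\ U\in O(n-2).
\]
Let $y$ lie outside the cut locus, and let $y(t)=\exp(t\Xi)e=\binom{A(t)}{B(t)}$, $0\le t\le1$, be the minimising geodesic to $y$. In \eqref{eq:geodesic} we have $\Omega=aJ$, where $J$ is the rotation by $\pi/2$. After discarding a null set, $a\ne0$.

Let $b_1\ge b_2\ge0$ be the square roots of the eigenvalues of $b^Tb$. The nonzero eigenvalues of $\Xi$ are roots of
\[
\det(\zeta^2I-a\zeta J+b^Tb)=(\zeta^2+b_1^2)(\zeta^2+b_2^2)+a^2\zeta^2.
\]
These roots are $\pm i\theta_1,\pm i\theta_2$, where $\theta_1^2+\theta_2^2=a^2+b_1^2+b_2^2$ and $\theta_1\theta_2=b_1b_2$. Since $a\neq0$, we may order them so that $\theta_1>\theta_2\ge0$.

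Choose $\alpha,\beta$ with $\alpha\theta_j-\beta\theta_j^3=\sin(t\theta_j)$ for $j=1,2$. Then $\sinh(t\Xi)=\alpha\Xi+\beta\Xi^3$. The upper left block of $\Xi^3$ is
\[
-a(a^2J+Jb^Tb+b^TbJ)=-a(\theta_1^2+\theta_2^2)J.
\]
Consequently
\begin{equation}\label{eq:skew}
A(t)-A(t)^T=2c(t)\,aJ,\qquad c(t)=\alpha-\beta(\theta_1^2+\theta_2^2)=\frac{\theta_1\sin(t\theta_1)-\theta_2\sin(t\theta_2)}{\theta_1^2-\theta_2^2}.
\end{equation}

We claim that $c(t)>0$ for $0<t\le1$. As $c(0)=0$ and $c'(0)=1$, it is enough to exclude a zero. If $c(t)=0$, then $A(t)$ is symmetric and commutes with a reflection $W\in O(2)$. The matrices $B(t)W$ and $B(t)$ have the same Gram matrix $I-A(t)^2$, so $UB(t)W=B(t)$ for some $U\in O(n-2)$. The corresponding isometry fixes $e$ and $y(t)$ and replaces $a$ by $-a$. This produces a second minimising geodesic from $e$ to $y(t)$, which is impossible before the cut locus. The claim follows.

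Since $c(\pi/\theta_1)\le0$, the claim gives $\theta_1<\pi$. Put $c=c(1)$ and $s_j=\sin\theta_j/\theta_j$, with $s_2=1$ if $\theta_2=0$. Then $s_1\le s_2$ and $s_1-c=\theta_2^2(s_2-s_1)/(\theta_1^2-\theta_2^2)\ge0$. Hence
\begin{equation}\label{eq:c}
0\le c\,\theta_j\le\sin\theta_j,\qquad j=1,2.
\end{equation}
Now define
\[
y_1=y-2c\log_ey=(\exp\Xi-2c\,\Xi)\,e.
\]
The matrix $\exp\Xi-2c\,\Xi$ is normal, and its eigenvalues are among $1$ and $\cos\theta_j\pm i(\sin\theta_j-2c\theta_j)$. By \eqref{eq:c} it is a contraction, so $y_1^Ty_1\preceq I$.

Write $y=\binom AB$. By \eqref{eq:skew}, the upper block of $y_1$ is $A^T$, so its lower block $B_1$ satisfies $B_1^TB_1\preceq I-AA^T$. Let $W$ be a reflection commuting with $A+A^T$. Then $WAW=A^T$ and $(BW)^T(BW)=I-AA^T$. It follows that $B_1=CBW$ for a contraction $C$ of $\R^{n-2}$. By the singular value decomposition, $C$ is a convex combination of orthogonal matrices. Therefore $y_1=\binom{WAW}{CBW}\in\conv(Ky)$, and $\log_ey=(y-y_1)/(2c)$.
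\end{proof}

The identity $F_\nu(gq)=F_{g^{-1}\nu}(q)$, $g\in G$, shows that $F_\nu$ is smooth. Since $\ell$ is Lipschitz, we may differentiate once under the integral, which gives
\[
\grad F_\nu(q)=-\int_Mv(y)\,e^{\ip{\nu,y}}\,dy.
\]

\begin{lemma}\label{lem:gradient}
Let $M$ be as in Lemma \ref{lem:chord}. For every $\nu\in V$ there is $c_\nu>0$ such that, everywhere on $M$,
\begin{equation}\label{eq:gradient}
(\grad F_\nu,\grad f_\nu)\le-c_\nu\,(\grad f_\nu,\grad f_\nu).
\end{equation}
\end{lemma}

\begin{proof}
For $u\in K$ we have $v(uy)=uv(y)$. Averaging with the Haar probability measure $du$ of $K$ gives
\begin{equation}\label{eq:average}
-(\grad F_\nu,\grad f_\nu)_q=\int_M\int_K\ip{\nu,uv(y)}\,e^{\ip{\nu,uy}}\,du\,dy.
\end{equation}
Write $v(y)=\sum_jw_j(y-y_j)$ as in Lemma \ref{lem:chord}, and put $\alpha=\ip{\nu,uy}$ and $\beta=\ip{\nu,uy_j}$. Both numbers are at least $-|\nu||q|$. By Taylor's formula,
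\[
(\alpha-\beta)e^\alpha\ge e^\alpha-e^\beta+\tfrac12e^{-|\nu||q|}(\alpha-\beta)^2.
\]
The function $x\mapsto\int_Ke^{\ip{\nu,ux}}du$ is convex and $K$-invariant on $V$. As $y_j\in\conv(Ky)$, this implies $\int_K(e^\alpha-e^\beta)\,du\ge0$. Thus \eqref{eq:average} is at least $\frac12e^{-|\nu||q|}Q(\nu)$, where
\[
Q(\nu)=\int_M\sum_jw_j\int_K\ip{\nu,u(y-y_j)}^2\,du\,dy.
\]
In particular, $Q$ is a finite quadratic form. It depends only on the restriction of $\ip{\nu,\cdot}$ to $T_qM$, that is, on $\grad f_\nu(q)$. If $Q(\nu)=0$, then $\ip{\nu,y-y_j}=0$ for all $j$ and almost all $y$. Hence $\ip{\nu,\log_qy}=0$ almost everywhere, and $\grad f_\nu(q)=0$. So $Q$ is positive definite as a form in $\grad f_\nu(q)$. This proves \eqref{eq:gradient} at $q$, with a constant that depends on $\nu$ only through $|\nu|$. By homogeneity the same constant works at every point.
\end{proof}

The next lemma is standard, and it holds for all $k$.

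\begin{lemma}\label{lem:linear}
Let $\nu$ be regular. If $q$ is a critical point of $f_\nu$ with negative semidefinite Hessian, then $q=\pr(\nu)$ and the Hessian is negative definite. Moreover, $\pr$ is defined and smooth near $\nu$, and its differential is surjective.
\end{lemma}

\begin{proof}
On $\St_{n,k}$ take $q=e$. Criticality means $\nu=eS$ with $S$ symmetric, and the second derivative along \eqref{eq:geodesic} is $-\tr S(\Omega^T\Omega+b^Tb)$. If this is never positive, then $S\succeq0$ and $q$ is a maximiser. Uniqueness forces $S\succ0$, and the Hessian is then definite.

On $SO(n)$ take $q=I$. Then $\nu$ is symmetric, with eigenvalues $s_i$. In an eigenbasis, the second derivative along $\exp(t\Xi)$ is $-\sum_{i<j}(s_i+s_j)\Xi_{ij}^2$. If all $s_i+s_j\ge0$, then $\tr(\nu\Pi)\ge0$ for every projector $\Pi$ of rank two. A rotation $y$ with angles $\theta_j$ in the planes $\Pi_j$ then has $f_\nu(I)-f_\nu(y)=\sum_j(1-\cos\theta_j)\tr(\nu\Pi_j)\ge0$. Uniqueness excludes $s_i+s_j=0$.

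On $\Gr_{n,k}$ take $q=\diag(I_k,0)$. Then $\nu=\diag(A,C)$, and the second derivative in the direction with lower left block $b$ is $2\tr(Cbb^*)-2\tr(Ab^*b)$. If this is never positive, then $\lambda_{\min}(A)\ge\lambda_{\max}(C)$ and $q$ is a maximiser. Uniqueness makes the inequality strict.

The last assertion follows from the implicit function theorem at a unique nondegenerate maximum. The differential is $\zeta\mapsto-(\Hess f_\nu)^{-1}\grad f_\zeta(q)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:langevin}]
Let $q$ be a local minimiser of $F_\nu$; one exists by compactness. By \eqref{eq:gradient}, it is a critical point of $f_\nu$. Let $H_F\succeq0$ and $H_f$ be the two Hessians at $q$. Evaluate \eqref{eq:gradient} at $\exp_q(sw)$, divide by $s^2$ and let $s\to0$. This gives
\[
(H_Fw,H_fw)\le-c_\nu(H_fw,H_fw),\qquad w\in T_qM.
\]
An eigenvector $w$ of $H_f$ with positive eigenvalue would have $(H_Fw,w)<0$. Hence $H_f\preceq0$, and Lemma \ref{lem:linear} shows that $q=\pr(\nu)$ and that $H_f$ is invertible. The same inequality now shows that $H_Fw\ne0$ for $w\ne0$.
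\end{proof}

\subsection{Proofs of Theorems \ref{thm:mean}, \ref{thm:procrustes} and \ref{thm:pca}}
Let $\mathcal C_o$ be the set of regular $\nu$ with $\pr(\nu)=o$. Suppose that $Y$ has a density of the form
\begin{equation}\label{eq:mixture}
p(y)=\int_{\mathcal C_o}e^{\ip{\nu,y}}\,\pi(d\nu)
\end{equation}
for a positive measure $\pi$. By Proposition \ref{prop:langevin},
\begin{equation}\label{eq:difference}
\E\,\ell(q,Y)-\E\,\ell(o,Y)=\int_{\mathcal C_o}\big(F_\nu(q)-F_\nu(o)\big)\,\pi(d\nu)>0\qquad\text{for }q\ne o,
\end{equation}
so $Y$ is centred at $o$. The following lemma supplies such representations. In it, $G_0$ denotes $G$ on a Grassmannian, and $SO(n)$ acting by left multiplication otherwise.

\begin{lemma}\label{lem:mixture}
Let $X$ have law $e^{\ip{\mu,x}}\rho(dx)$, where $\rho$ is a finite $G_0$-invariant measure carried by the regular points. Assume that either
\begin{enumerate}[i)]
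\item $M$ is $SO(n)$ or any $\St_{n,k}$, and $\mu=to$ with $t>0$ and $o\in M$; or
\item $M=\Gr_{n,k}$, and $\mu\in\mathcal C_o$ satisfies one of (a)--(c).
\end{enumerate}
Then $\pr(X)$ has a density of the form \eqref{eq:mixture}.
\end{lemma}

\begin{proof}
Let $K_0\subset G_0$ be the stabiliser of $o$, and choose measurably $g_y\in G_0$ with $g_yo=y$. Let $\omega$ be the image of $\rho\otimes du$ under $(x,u)\mapsto ug_{\pr(x)}^{-1}x$, where $du$ is the Haar measure of $K_0$. Then $\omega$ is a $K_0$-invariant measure on $\mathcal C_o$. By invariance, $\rho$ is the image of $dg\otimes\omega$ under $(g,\nu)\mapsto g\nu$. Since $\pr(g\nu)=go$, the density of $\pr(X)$ at $y=go$ is
\begin{equation}\label{eq:density}
p(y)=\int_{\mathcal C_o}e^{\ip{\mu,g\nu}}\,\omega(d\nu).
\end{equation}

In case i), every $\nu\in\mathcal C_o$ equals $oS$ with $S$ symmetric. Hence
\[
\ip{\mu,g\nu}=t\tr(o^TyS)=\ip{t\nu,y},
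\]
and \eqref{eq:density} has the required form.

In case ii), replacing $X$ by $-X$ and $k$ by $n-k$ replaces $\pr(X)$ by $I-\pr(X)$. This operation preserves representations of the form \eqref{eq:mixture}. It exchanges (b) with (c), and $k=1$ with $k=n-1$. We may therefore assume that $k\le n/2$ or $k=n-1$, and that
\[
o=\diag(I_k,0),\qquad \mu=\mu_nI+\diag(D,0),\quad D\succ0.
\]
The set $\mathcal C_o$ consists of the matrices $\nu=\diag(A,C)$ with $\lambda_{\min}(A)>\lambda_{\max}(C)$. Let $(g_{11}\ g_{12})$ be the first $k$ rows of $g$, and put $P=D^{1/2}g_{11}$ and $Q=D^{1/2}g_{12}$. The exponent in \eqref{eq:density} is
\[
\mu_n\tr\nu+\tr(PAP^*)+\tr(QCQ^*).
\]
Set $T=D^{1/2}y_{11}D^{1/2}$, where $y_{11}=g_{11}g_{11}^*$ is the upper left block of $y$. Then $PP^*=T$ and $QQ^*=D-T$.

If $k\le n/2$, there are orthogonal or unitary matrices $U,W$ such that $P=T^{1/2}U$ and $Q=\big((D-T)^{1/2}\ \ 0\big)W$. The measure $\omega$ is invariant under $(A,C)\mapsto(UAU^*,WCW^*)$. Therefore
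\begin{equation}\label{eq:spiked}
p(y)=\int_{\mathcal C_o}\exp\big(\mu_n\tr\nu+\tr(TA)+\tr((D-T)C')\big)\,\omega(d\nu),
\end{equation}
where $C'$ is the upper left $k\times k$ block of $C$. If $k=n-1$, then $C$ is a scalar and \eqref{eq:spiked} holds with $C'=CI_k$.

In both cases $A-C'\succ0$. The part of the exponent in \eqref{eq:spiked} that depends on $y$ is $\ip{\tilde\nu,y}$, with
\[
\tilde\nu=\diag\big(D^{1/2}(A-C')D^{1/2},0\big)\in\mathcal C_o.
\]
This proves \eqref{eq:mixture}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
The law of $o+\sqrt\lambda Z$ is $e^{\ip{o/\lambda,x}}\rho(dx)$, where $\rho$ is a multiple of the law of $\sqrt\lambda Z$. On a Grassmannian, $o/\lambda$ satisfies (b) or (c). Thus Lemma \ref{lem:mixture} applies, and $Y_\lambda$ is centred at $o$.

Put $F(q)=\E\,\ell(q,Y_\lambda)$. The expression $F(go)=\E\,\ell(o,\pr(g^{-1}o+\sqrt\lambda Z))$ is smooth in $g\in G$, as one sees by differentiating the normal density. So $F$ is smooth. Take $q=\exp_o(sw)$ in \eqref{eq:difference}, divide by $s^2$ and let $s\to0$. Fatou's lemma gives
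\[
\Hess F(w,w)\ge\int\Hess F_\nu(w,w)\,\pi(d\nu)>0\qquad\text{for }w\ne0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:procrustes}]
Since $|y\Gamma|=|\Gamma|$ for all $y\in M$, the minimiser is $\pr(B\Gamma^T)$. Moreover $\ip{o\Gamma,B}=\ip{o,B\Gamma^T}$. Hence $B\Gamma^T$ has law $e^{\ip{o/\sigma^2,x}}\rho(dx)$, where $\rho$ is a multiple of the law of $\sigma\mathcal E\Gamma^T$. This measure is left invariant, and it is absolutely continuous because $\Gamma$ has rank $k$. Lemma \ref{lem:mixture} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pca}]
Part i) follows from Lemma \ref{lem:mixture} with parameter $\mu/\sigma^2$.

In part ii), the matrix $\sum_ix_ix_i^T$ has law $e^{\ip{(I-\Sigma^{-1})/2,\,x}}\rho(dx)$, where $\rho$ is a multiple of its law for $\Sigma=I$. The measure $\rho$ is invariant. It is carried by the regular points, because almost surely there are at least $k$ nonzero eigenvalues and they are distinct. The matrix $(I-\Sigma^{-1})/2$ has the same eigenspaces as $\Sigma$, in the same order. So Lemma \ref{lem:mixture} applies again.

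For part iii) we use the quaternion form of the projection \cite{Horn}. Let $R(z)$ be the rotation given by a unit quaternion $z\in\R^4$. Then $\ip{x,R(z)}=z^T\mathcal K(x)z$, where $\frac12\mathcal K$ is a linear isometry from $\R^{3\times3}$ onto the traceless symmetric $4\times4$ matrices. Also $\dist(R(z),R(z'))=2\arccos|z^Tz'|$. Thus $\pr(\mu+\sigma Z)$ corresponds to the top eigenline of $\mathcal K(\mu)+\sigma\mathcal K(Z)$. Adding a suitable independent normal multiple of $I_4$ makes the noise isotropic and does not change this line. The claim is now part i) for $\Gr_{4,1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:variance}}
Smoothness of $r$ follows by differentiating the normal density. Let $\Theta$ be uniform on $M$, and let $Z,Z'$ be standard normal, all three independent. Put $X=\Theta+\sqrt\lambda Z$. By equivariance,
\[
r(\lambda+\varepsilon)=\E\,\ell\big(\pr(X+\sqrt\varepsilon Z'),\Theta\big),\qquad\varepsilon\ge0.
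\]
Given $(X,Z')$, the density of $\Theta$ is proportional to $e^{\ip{X/\lambda,y}}$. The conditional risk $\Phi_X(q)=\E[\ell(q,\Theta)\mid X,Z']$ is therefore a positive multiple of $F_{X/\lambda}(q)$. By Proposition \ref{prop:langevin}, it is minimised at $\pr(X)$. Hence $\E\,\ell(T(X),\Theta)\ge r(\lambda)$ for every $T$. The risk of $T=\pr$ equals $r(\lambda)$ at every $y\in M$, and \eqref{eq:minimax} follows.

Next,
\[
\frac{r(\lambda+\varepsilon)-r(\lambda)}\varepsilon=\E\,\frac{\Phi_X(\pr(X+\sqrt\varepsilon Z'))-\Phi_X(\pr(X))}\varepsilon,
\]
and the integrand is nonnegative. By Lemma \ref{lem:linear}, as $\varepsilon\downarrow0$ it converges almost surely to $\frac12\Hess\Phi_X(w,w)$, where $w=d\pr_X(Z')$ is almost surely nonzero. The Hessian is positive definite, so Fatou's lemma gives $r'(\lambda)>0$.

Finally, $Y_\lambda\to o$ as $\lambda\to0$. As $\lambda\to\infty$, we have $Y_\lambda=\pr(Z+o/\sqrt\lambda)\to\pr(Z)$, which is uniform on $M$. Dominated convergence identifies the range of $\eta$. \qed

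\subsection{Proof of Theorem \ref{thm:estimate}}
Write $\phi_q=\dist^2(q,\cdot)$. Let $P$ be the law of $Y_\lambda$ and $P_L$ the empirical measure. The functions $\phi_q$ are uniformly Lipschitz in the parameter $q$, which ranges over a compact manifold. They therefore form a Donsker class \cite[Example 19.7]{vdV}. Uniform convergence and the uniqueness in Theorem \ref{thm:mean} give $\hat o\to o$ in probability.

We apply \cite[Theorem 5.23]{vdV} in normal coordinates at $o$. That theorem gives asymptotic normality of a consistent M-estimator under three conditions: the criterion is Lipschitz in the parameter, it is almost surely differentiable at the true value, and its expectation has a second order expansion there with nonsingular Hessian. The second condition holds because the cut locus of $o$ is a null set, and the gradient is $-2\log_oy$. The third is Theorem \ref{thm:mean}. This proves the first limit.

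For the second, the minimising properties of $o$ and $\hat o$ give
\[
(P_L-P)\phi_{\hat o}\le P_L\phi_{\hat o}-P\phi_o\le(P_L-P)\phi_o.
\]
By asymptotic equicontinuity of the empirical process, the outer terms differ by $o_{\PP}(L^{-1/2})$. Thus $\sqrt L(P_L\phi_{\hat o}-P\phi_o)$ converges in law to $N(0,\Var\phi_o)$. Since $\eta'(\lambda)>0$, the delta method completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:large}}
Take $o=e$ and put $\Psi_t(q)=\E\dist^2(q,\pr(te+Z))$, so that $t=\lambda^{-1/2}$. This function is smooth in $(t,q)\in\R\times\St_{n,k}$, and $\Psi_0$ is constant. The two factors in the polar decomposition of $Z$ are independent, so $\E[Z\mid\pr(Z)]=\kappa\pr(Z)$ with $\kappa>0$. Hence
\[
\partial_t\Psi_t(q)|_{t=0}=\kappa\Big\langle e,\int\dist^2(q,y)\,y\,dy\Big\rangle.
\]
The only vectors of $V$ fixed by the stabiliser of $q$ are the multiples of $q$. By equivariance, the last integral equals $-\gamma q$ for a constant $\gamma$.

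We show that $\gamma>0$. The map $SO(n)\to\St_{n,k}$ is a Riemannian submersion with totally geodesic fibres. It follows that $\Delta f_e=-(n-1)f_e$. It also follows that a minimising geodesic \eqref{eq:geodesic} from $e$ to $y=\exp(\Xi)e$ lifts to a minimising geodesic of $SO(n)$. The eigenvalues $\pm i\theta$ of $\Xi$ thus satisfy $0\le\theta\le\pi$, and $\Xi\sinh\Xi\preceq0$. Integration by parts gives
\[
-k\gamma=\int\dist^2(e,y)f_e(y)\,dy=\frac2{n-1}\int\tr\big(e^T\,\Xi\sinh(\Xi)\,e\big)\,dy<0,
\]
where the inequality is strict because the integrand is negative for $y\ne e$ near $e$.

As $t\downarrow0$, the function $(\Psi_t-\Psi_0)/t$ therefore converges in $C^2$ to $-\kappa\gamma f_e$, which has a unique and nondegenerate minimum at $e$. For small $t>0$, it follows that $\Psi_t$ has a unique minimiser, and that this point is close to $e$. Being unique, it is fixed by the stabiliser of $e$, so it equals $e$. Finally, $\partial_t\Psi_t(e)<0$ for small $t$, which means $\eta'(\lambda)>0$ for large $\lambda$. \qed

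\subsection{Proof of Proposition \ref{prop:counter}}
Put $\sigma=\sqrt2\,\varepsilon$, $o=\pr(\mu)$ and $Y=\pr(\mu+\sigma Z)$. By first order perturbation theory, as $\varepsilon\to0$ the subspace $Y$ is the graph over $o$ of a matrix $\varepsilon W+O_{\PP}(\varepsilon^2)$, where
\[
W=\begin{pmatrix}\xi_1/4&\xi_2/2\\ \xi_3/6&\xi_4/4\end{pmatrix}.
\]
Here the $\xi_i$ are independent standard normal variables, and the denominators are the spectral gaps. Let $E_{12}$ be the matrix unit, and let $q_\tau$ be the graph of $-\varepsilon\tau E_{12}$. For fixed $\tau$, the variable $\theta_2(q_\tau,Y)/\varepsilon$ converges in law to the smallest singular value $s_{\min}(W+\tau E_{12})$. As $\tau\to\infty$, this singular value tends to $|\xi_3|/6$.

We have $s_{\min}(W)\ge\min(|W_{11}|,|W_{22}|)-\max(|W_{12}|,|W_{21}|)$. Hence, as $R\to\infty$,
\[
\PP(s_{\min}(W)>R+1)\ge e^{-16R^2-O(R)},\qquad\text{whereas}\qquad\PP(|\xi_3|/6>R)\le e^{-18R^2}.
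\]
Fix $R$ so large that the first probability exceeds the second. Let $h_0$ be smooth and nondecreasing, equal to $0$ on $[0,R]$ and to $1$ on $[R+1,\infty)$. Then $\E h_0(|\xi_3|/6)<\E h_0(s_{\min}(W))$. Choosing first $\tau$ large and then $\varepsilon$ small, we obtain
\[
\E\,h_0\big(\theta_2(q_\tau,Y)/\varepsilon\big)<\E\,h_0\big(\theta_2(o,Y)/\varepsilon\big).
\]
For small $\delta>0$, the same strict inequality holds for the monotone loss $h_0(\theta_2/\varepsilon)+\delta(\theta_1+\theta_2)$. \qed

\begin{thebibliography}{99}

\bibitem{Afsari}
B.~Afsari.
\newblock Riemannian $L^p$ center of mass: existence, uniqueness, and convexity.
\newblock {\em Proc. Amer. Math. Soc.}, 139:655--673, 2011.

\bibitem{Anderson}
T.~W. Anderson.
\newblock The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities.
\newblock {\em Proc. Amer. Math. Soc.}, 6:170--176, 1955.

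\bibitem{ABM}
A.~Aveni, M.~Bladt, and S.~Mukherjee.
\newblock Uniform consistency of generalized Fr\'echet means.
\newblock arXiv:2408.07534.

\bibitem{BBD}
B.~Banerjee, I.~Banerjee, and S.~Das.
\newblock A central limit theorem for intrinsic Fr\'echet means on real Grassmannians.
\newblock arXiv:2610.24159, 2026.

\bibitem{Blackwell}
D.~Blackwell.
\newblock Equivalent comparisons of experiments.
\newblock {\em Ann. Math. Statist.}, 24:265--272, 1953.

\bibitem{Chikuse}
Y.~Chikuse.
\newblock {\em Statistics on Special Manifolds}.
\newblock Springer, 2003.

\bibitem{EP}
M.~L. Eaton and M.~D. Perlman.
\newblock Reflection groups, generalized Schur functions, and the geometry of majorization.
\newblock {\em Ann. Probab.}, 5:829--860, 1977.

\bibitem{EAS}
A.~Edelman, T.~A. Arias, and S.~T. Smith.
\newblock The geometry of algorithms with orthogonality constraints.
\newblock {\em SIAM J. Matrix Anal. Appl.}, 20:303--353, 1998.

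\bibitem{FWWZ}
J.~Fan, D.~Wang, K.~Wang, and Z.~Zhu.
\newblock Distributed estimation of principal eigenspaces.
\newblock {\em Ann. Statist.}, 47:3009--3031, 2019.

\bibitem{FPV1}
J.-L. Figueras, A.~Persson, and L.~Viitasaari.
\newblock On parameter estimation for $N(\mu,\sigma^2I_3)$ based on projected data into $\mathbb{S}^2$.
\newblock {\em Mod. Stoch. Theory Appl.}, 2025. arXiv:2410.22384.

\bibitem{FPV2}
J.-L. Figueras, A.~Persson, and L.~Viitasaari.
\newblock Extended Kalman filtering on Stiefel manifolds.
\newblock arXiv:2511.02682, 2025.

\bibitem{Horn}
B.~K.~P. Horn.
\newblock Closed-form solution of absolute orientation using unit quaternions.
\newblock {\em J. Opt. Soc. Amer. A}, 4:629--642, 1987.

\bibitem{HLW}
T.~Hotz, H.~Le, and A.~T.~A. Wood.
\newblock Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds.
\newblock {\em Probab. Theory Related Fields}, 2024.

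\bibitem{Karcher}
H.~Karcher.
\newblock Riemannian center of mass and mollifier smoothing.
\newblock {\em Comm. Pure Appl. Math.}, 30:509--541, 1977.

\bibitem{Le}
H.~Le.
\newblock On the consistency of Procrustean mean shapes.
\newblock {\em Adv. in Appl. Probab.}, 30:53--63, 1998.

\bibitem{Lehmann}
E.~L. Lehmann.
\newblock A general concept of unbiasedness.
\newblock {\em Ann. Math. Statist.}, 22:587--592, 1951.

\bibitem{MH}
A.~McCormack and P.~Hoff.
\newblock Equivariant estimation of Fr\'echet means.
\newblock arXiv:2104.03397, 2021.

\bibitem{Mudholkar}
G.~S. Mudholkar.
\newblock The integral of an invariant unimodal function over an invariant convex set: an inequality and applications.
\newblock {\em Proc. Amer. Math. Soc.}, 17:1327--1333, 1966.

\bibitem{Said}
S.~Said.
\newblock Statistical models and probabilistic methods on Riemannian manifolds.
\newblock arXiv:2101.10855, 2021.

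\bibitem{vdV}
A.~W. van~der Vaart.
\newblock {\em Asymptotic Statistics}.
\newblock Cambridge University Press, 1998.

\end{thebibliography}
\end{document}
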